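# Optimal Learning of TCat-Concepts with Term-Weighted Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joachims bounded the expected error of a Support Vector Machine (SVM) on TCat-concepts, his model of text classification, by a radius-margin ratio. This paper proves a stronger bound for an SVM that also learns its term weights. The bound contains Joachims' theorem as a special case. For fixed informative word sets, it reduces the dependence on the Euclidean length of the documents from quadratic to logarithmic. Two lower bounds apply to regular concepts with a large background vocabulary. The first shows that no learning algorithm improves on the new bound by more than a constant factor, for binary documents and for long Zipf documents whose informative words are not repeated. The second shows that the ordinary SVM cannot attain the new bound.

## 1. INTRODUCTION

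A learning model of text classification should say how many training examples a task requires, and which learner makes do with that many. Joachims [8] gave a sufficient number. In his model the vocabulary consists of $s$ sets of sizes $f_i$. A positive document has $p_i$ occurrences from the $i$-th set, and a negative document has $n_i$. His main theorem states that after $n$ training examples

$$\mathcal E(Err^n(h_{SVM}))\le \rho\,\frac{R^2}{n+1}\,\frac{a+2b+c}{ac-b^2},\qquad a=\sum_i\frac{p_i^2}{f_i},\quad b=\sum_i\frac{p_in_i}{f_i},\quad c=\sum_i\frac{n_i^2}{f_i}.\tag{1}$$

Here $R$ is the Euclidean length of the documents, computed from Zipf's law. The factor $\rho$ is 1 for unbiased hyperplanes and 2 for biased ones. Lower bounds were left as an open question.

The general theory behind (1) has since become sharp. Hanneke and Kontorovich [6] prove that, with probability $1-\eta$, the unbiased hard-margin SVM with margin $\delta$ has error $O((R^2/\delta^2+\ln(1/\eta))/n)$. This is optimal among all tasks with a given radius and margin.

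This paper shows that $R^2/\delta^2$ nevertheless overstates the difficulty of TCat-concepts. Let $R_i$ bound the length of the part of a document that lies in set $i$. The relevant quantity is the solution $K$ of

$$\sum_{i=1}^s R_i^2\left(e^{K\gamma_i}-1\right)=R^2,\qquad \gamma_i=\frac{(p_i-n_i)^2}{f_iR_i^2}.\tag{2}$$

An SVM with learned term weights has expected error at most $56K/(n+1)$. Replacing $e^x-1$ by $x$ in (2) gives back a radius-margin ratio, which can be exponentially larger than $K$. The change of learner is necessary, since the worst-case error of the ordinary SVM turns out to have the order of this linearization.

Section 2 defines the learner and Section 3 lists the properties of text that matter here. Section 4 proves the upper bound, which Section 5 compares with earlier results. Section 6 proves the lower bounds.

## 2. SUPPORT VECTOR MACHINES WITH LEARNED TERM WEIGHTS

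Documents are vectors $\vec x\in[0,\infty)^N$ with $\|\vec x\|\le R$. Training examples $(\vec x_1,y_1),\dots,(\vec x_n,y_n)$, with $n\ge1$ and $y_i\in\{-1,+1\}$, are drawn independently from a distribution $P$. The support of $P$ is assumed finite, as it always is for word counts.

Like inverse document frequencies, the term weights are computed on a *collection* $U$. It consists of the training documents and the unlabeled document to be classified. It may also contain further documents drawn independently from $P$, so that one optimization can serve a whole test set. Fix an *order* $m\ge1$ and put $\beta=1-1/m$.

**Optimization Problem 1 (SVM of order $m$).**

$$\text{minimize:}\quad \Phi(\vec w,\vec\theta)=\sum_j \frac{w_j^2}{\theta_j^{\beta}}\tag{3}$$

$$\text{subj. to:}\quad y_i[\vec w\cdot\vec x_i+w_0]\ge1\quad(i=1,\dots,n)\tag{4}$$

$$\vec\theta\ge0,\qquad\sum_j\theta_jx_j^2\le R^2\quad(\vec x\in U)\tag{5}$$

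The index $j$ runs over the words occurring in $U$. The conventions are $0^0=1$, $0/0=0$, and $w^2/0=\infty$ for $w\ne0$. The *unbiased* machine fixes $w_0=0$ and has $\rho=1$. The *biased* machine leaves $w_0$ free and has $\rho=2$. If all training labels equal $y$, it takes $\vec w=0$ and $w_0=y$.

The classifier $h_m$ predicts the sign of the score $g(\vec x)=\vec w\cdot\vec x+w_0$. A zero score counts as an error.

For $m=1$ this is the ordinary hard-margin SVM, to which (1) refers. For $m>1$ it is the hard-margin SVM with the kernel $\sum_j\theta_j^\beta x_jx'_j$, where $\vec\theta$ is chosen to maximize the margin. The learner is not told which word belongs to which set.

For separable data a solution exists, since $\vec\theta=\vec 1$ satisfies (5), the set (5) is compact, and $\Phi$ is lower semicontinuous and coercive in $\vec w$. Lemma 1 below shows that the problem is convex and that $\vec w$ is unique. In the biased case, every class present in the sample has an example for which (4) is tight. Otherwise one could shift $w_0$ and then shrink $(\vec w,w_0)$. Hence $w_0$ is unique too.

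## 3. PROPERTIES OF TEXT-CLASSIFICATION TASKS

Three properties of text enter the analysis.

**Concentrated Evidence.** Few occurrences in a document say much about its class. In the model of the Ohsumed category "pathology" in [8], at least 190 of the 209 occurrences come from a nearly uninformative set. A radius-margin bound charges for all of them.

**Long Document Vectors.** Under the generalized Zipf's law, the $r$-th largest term frequency $TF_r$ is proportional to $(r+k)^{-\phi}$. With the values $k=5$ and $\phi=1.3$ from [8], a document of $l$ words has $R^2$ of order $l^2$.

**Many Single Occurrences.** When the Zipf frequencies are rounded down to integers, a constant fraction of the distinct words in a long document occur exactly once. An informative word can hide among them.

## 4. A TERM-WEIGHTED MODEL OF TEXT CLASSIFICATION

The argument has three steps. The first bounds the error by the optimal value of (3). The second describes the tasks, and the third bounds the optimal value for these tasks.

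### 4.1 Step 1: Bounding the Expected Error by the Weighted Margin

The usual leave-one-out bound does not apply, because removing a label changes the term weights. The following lemma shows that the objective remains curved in $\vec w$ even when the weights move. This is the purpose of the exponent $\beta<1$.

**Lemma 1 (Curvature).** *Let $(\vec w,\vec\theta)$ and $(\vec w',\vec\theta')$ satisfy (5) and have finite $\Phi$. Let $\varphi(t)$, $t\in[0,1]$, be the value of $\Phi$ along the segment between them. For $\vec x,\vec x'\in U$, let either $\vec u=\vec x$ and $\rho=1$, or $\vec u=\vec x-\vec x'$ and $\rho=2$. Put*

$$\sigma=\frac{(\vec u\cdot(\vec w'-\vec w))^2}{\rho(2m-1)R^2}.$$

*Then $\varphi(t)-\sigma t^2$ is convex, and $\varphi$ is strictly convex if $\vec w\neq\vec w'$. If the sum of $\varphi$ and an affine function is minimal at one end of $[0,1]$, then it is larger by at least $\sigma$ at the other end.*

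*Proof.* Suppose $\beta>0$. A coordinate with $\theta_j=\theta_j'=0$ has $w_j=w'_j=0$ and can be ignored. Every other coordinate has $\theta_j(t)>0$ on $(0,1)$. Its term in $\varphi$ is continuous on $[0,1]$: if for instance $\theta_j=0$, then $w_j=0$ and the term is a multiple of $t^{2-\beta}$.

Write dots for derivatives in $t$, and let $v_j=w_j(t)\dot\theta_j/\theta_j(t)$. The second derivative of the $j$-th term is

$$\frac{2\dot w_j^2-4\beta\dot w_jv_j+\beta(1+\beta)v_j^2}{\theta_j(t)^{\beta}}\ \ge\ 2\,\frac{1-\beta}{1+\beta}\,\frac{\dot w_j^2}{\theta_j(t)^\beta}=\frac{2}{2m-1}\,\frac{\dot w_j^2}{\theta_j(t)^\beta},$$

as one sees by minimizing over $v_j$. For $\beta=0$ the same bound is immediate. This proves the claim on strict convexity.

Since $\vec\theta(t)$ satisfies (5), Hölder's inequality gives, for every $\vec x\in U$,

$$\sum_jx_j^2\theta_j(t)^\beta\le\Big(\sum_jx_j^2\theta_j(t)\Big)^{\beta}\Big(\sum_jx_j^2\Big)^{1-\beta}\le R^2 .$$

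Documents are nonnegative, so $(x_j-x'_j)^2\le x_j^2+x_j'^2$. In both cases, therefore, $\sum_ju_j^2\theta_j(t)^\beta\le\rho R^2$. By Cauchy–Schwarz,

$$\sum_j\frac{\dot w_j^2}{\theta_j(t)^\beta}\ge\frac{(\vec u\cdot(\vec w'-\vec w))^2}{\rho R^2},$$

and so $\varphi''\ge2\sigma$.

Finally, let $\psi$ be $\varphi$ plus an affine function, minimal at $0$, say. Then $\psi(0)\le\psi(t)\le(1-t)\psi(0)+t\psi(1)-\sigma t(1-t)$. Subtract $\psi(0)$, divide by $t$, and let $t\to0$. □

**Theorem 1 (Expected Error of the SVM of Order $m$).** *Let the support of $P$ be separable by a hyperplane of the type used. Let $\Phi_{n+1}$ be the optimal value of (3) for $n+1$ training examples, where $U$ consists of their documents and the further documents, if any. For training on $n$ examples and an independent test example $(\vec x,y)$,*

$$\mathcal E(Err^n(h_m))\le\mathcal E\big(\max\{0,1-y\,g(\vec x)\}\big)\le\frac{\rho\,(2m-1)\,R^2\,\mathcal E(\Phi_{n+1})}{n+1}.$$

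*Proof.* The first inequality holds pointwise. For the second, fix $n+1$ examples and the collection $U$. Let $(\vec w,w_0,\vec\theta)$ be a solution, with score $g$ and value $\Phi$.

Doubling $(\vec w,w_0)$ makes all constraints (4) strict, so Slater's condition holds. Hence there are multipliers $\alpha_i\ge0$, vanishing unless $y_ig(\vec x_i)=1$, such that the solution minimizes

$$\mathcal L=\Phi(\vec w,\vec\theta)+\sum_i\alpha_i\big(1-y_i[\vec w\cdot\vec x_i+w_0]\big)$$

over the convex set of points that satisfy (5) and have finite objective. Scaling $(\vec w,w_0)$ by $\tau$ gives $\mathcal L=\tau^2\Phi+(1-\tau)\sum_i\alpha_i$. This is minimal at $\tau=1$, so

$$\sum_i\alpha_i=2\Phi.\tag{6}$$

Now remove the $i$-th constraint from (4), keeping $\vec x_i$ in $U$. This is exactly the problem solved when $\vec x_i$ is classified after training on the other $n$ examples. Mark its solution with primes, and put $\xi_i=\max\{0,1-y_ig'(\vec x_i)\}$.

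Suppose $\xi_i>0$. Then $y_i(g-g')(\vec x_i)\ge\xi_i$. In the unbiased case, put $\vec u=\vec x_i$.

In the biased case, the remaining sample contains the label $-y_i$, since otherwise $\xi_i=0$. It therefore contains an example with $y_k=-y_i$ and $y_kg'(\vec x_k)=1\le y_kg(\vec x_k)$. Thus $y_i(g-g')(\vec x_k)\le0$. Put $\vec u=\vec x_i-\vec x_k$.

In both cases $y_i\,\vec u\cdot(\vec w-\vec w')\ge\xi_i$, so Lemma 1 applies with $\sigma\ge\xi_i^2/(\rho(2m-1)R^2)$. The segment between the two solutions is feasible for the reduced problem, which gives

$$\Phi\ge\Phi'+\sigma.\tag{7}$$

On the same segment, $\mathcal L$ is minimal at the unprimed end, where it equals $\Phi$. At the primed end it is at most $\Phi'+\alpha_i\xi_i$. Hence

$$\Phi'+\alpha_i\xi_i\ge\Phi+\sigma.\tag{8}$$

Adding (7) and (8) gives $\alpha_i\xi_i\ge2\sigma$, and so $\xi_i\le\rho(2m-1)R^2\alpha_i/2$. This also holds when $\xi_i=0$. By (6),

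$$\sum_{i=1}^{n+1}\xi_i\le\rho(2m-1)R^2\,\Phi .$$

By exchangeability, each $\xi_i$ has the expectation that was to be bounded. □

### 4.2 Step 2: TCat-Concepts and Discriminative Power

**Definition 1 (TCat-Concepts [8]).** *A distribution obeys $TCat([p_1:n_1:f_1],\dots,[p_s:n_s:f_s])$ if the vocabulary can be divided into sets of sizes $f_1,\dots,f_s$ so that the term frequencies in set $i$ sum to $p_i$ in every positive example and to $n_i$ in every negative example.*

Write $q_i=\max\{p_i,n_i\}$ and $\Delta_i=|p_i-n_i|$. Assume that all $q_i>0$ and that some $\Delta_i>0$.

Let $\vec x^{(i)}$ be the part of $\vec x$ in set $i$, and let $R_i>0$ be any bound on $\|\vec x^{(i)}\|$ over the support of $P$. This adds no assumption, since $R_i=q_i$ and $R_i=R$ are always valid. If no word of set $i$ is repeated within a document, $R_i^2=q_i$ is valid.

The number $\gamma_i=\Delta_i^2/(f_iR_i^2)$ measures the *discriminative power* of set $i$. Put

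$$\Gamma_m=\Big(\sum_{i=1}^s\frac{R_i^2}{R^2}\,\gamma_i^m\Big)^{1/m}.$$

The left side of (2) increases strictly from $0$ to $\infty$, so $K>0$ is well defined.

Call $\theta_1,\dots,\theta_s\ge0$ *admissible* if $\sum_i\theta_i\|\vec x^{(i)}\|^2\le R^2$ on the support of $P$. This holds if all $\theta_i=1$, and also if $\sum_i\theta_iR_i^2\le R^2$. Define

$$a_\theta=\sum_i\theta_i^\beta\frac{p_i^2}{f_i},\qquad b_\theta=\sum_i\theta_i^\beta\frac{p_in_i}{f_i},\qquad c_\theta=\sum_i\theta_i^\beta\frac{n_i^2}{f_i}.$$

### 4.3 Step 3: Learnability of TCat-Concepts

The next lemma is the margin calculation of [8] with weights inserted.

**Lemma 2 (Weighted Margin of TCat-Concepts).** *For admissible weights and every sample, the optimal value of (3) is at most*

$$W_\theta=\frac{a_\theta+2b_\theta+c_\theta}{a_\theta c_\theta-b_\theta^2}\quad\text{(unbiased)},\qquad W_\theta=\frac{4}{a_\theta-2b_\theta+c_\theta}\quad\text{(biased)},$$

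*where $W_\theta=\infty$ if the denominator vanishes.*

*Proof.* Give every word of set $i$ the term weight $\theta_i$ and a common coefficient $v_i$. Then (5) holds.

In the unbiased case take $v_i=\theta_i^\beta(\mu p_i-\nu n_i)/f_i$ with

$$\mu=\frac{b_\theta+c_\theta}{a_\theta c_\theta-b_\theta^2},\qquad\nu=\frac{a_\theta+b_\theta}{a_\theta c_\theta-b_\theta^2}.$$

Then $\sum_iv_ip_i=1$ and $\sum_iv_in_i=-1$, so (4) holds. The objective is at most $\sum_if_iv_i^2/\theta_i^\beta=\sum_iv_i(\mu p_i-\nu n_i)=\mu+\nu$.

In the biased case take $v_i=\frac12W_\theta\,\theta_i^\beta(p_i-n_i)/f_i$ and $w_0=-\frac12\sum_iv_i(p_i+n_i)$. Then $\sum_iv_i(p_i-n_i)=2$, so every score equals its label. The objective is at most $\frac12W_\theta\sum_iv_i(p_i-n_i)=W_\theta$. □

Together with Theorem 1, this yields the main result.

**Theorem 2 (Learnability of TCat-Concepts).** *Let $P$ obey a TCat-concept, with documents of Euclidean length at most $R$.*

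*(a) For every order $m\ge1$,*

$$\mathcal E(Err^n(h_m))\le\rho\,(2m-1)\,\frac{R^2}{n+1}\,\inf_{\theta\text{ admissible}}W_\theta.$$

*(b) For the biased machine of every order $m\ge1$,*

$$\mathcal E(Err^n(h_m))\le\frac{8\,(2m-1)}{\Gamma_m\,(n+1)}.$$

*(c) For the biased machine whose integer order minimizes $(2m-1)/\Gamma_m$,*

$$\mathcal E(Err^n(h_m))\le\frac{56\,K}{n+1}.$$

*Proof.* Part (a) follows from Theorem 1 and Lemma 2.

For (b), take $\theta_i=(\gamma_i/\Gamma_m)^m$. Then $\sum_i\theta_iR_i^2=R^2$, so these weights are admissible. Moreover,

$$a_\theta-2b_\theta+c_\theta=\sum_i(\gamma_i/\Gamma_m)^{m-1}R_i^2\gamma_i=R^2\Gamma_m .$$

Insert this into (a) with $\rho=2$.

For (c), expand the exponential in (2) to get $\sum_{m\ge1}(K\Gamma_m)^m/m!=1$. Suppose that $K\Gamma_m<(2m-1)/7$ for all integers $m\ge1$. The inequalities $(2m-1)^m\le e^{-1/2}(2m)^m$ and $m!\ge e(m/e)^m$ would give

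$$1\le e^{-3/2}\sum_{m\ge1}(2e/7)^m<0.78 .$$

Hence $(2m-1)/\Gamma_m\le7K$ for some $m$, and (b) completes the proof. □

## 5. COMPARING THE RESULT WITH EARLIER BOUNDS

**The bound of Joachims.** For the unbiased machine with $m=1$, part (a) is exactly (1). For the biased machine it implies (1), since $(a+2b+c)(a-2b+c)\ge4(ac-b^2)$. So with the best order, (a) is never worse than (1).

Using $e^x-1\ge x$ in (2), or keeping a single term with $R_i=q_i$, gives

$$K\le\frac{R^2}{a-2b+c},\qquad K\le f_i\,\frac{q_i^2}{\Delta_i^2}\,\ln\Big(1+\frac{R^2}{q_i^2}\Big).\tag{9}$$

The second bound holds for each set with $\Delta_i>0$. It needs only the hypotheses of (1), and it is logarithmic in $R$.

**A fitted model.** The "pathology" model of [8] has $R^2=1275.8$, and its first two sets are $[2:1:10]$ and $[1:4:22]$. The weights $\theta_1=5R^2/21$ and $\theta_2=R^2/21$, with all others zero, are admissible because $4\theta_1+\theta_2=\theta_1+16\theta_2=R^2$. The unbiased construction in Lemma 2 gives $v_1=5/7$ and $v_2=-3/7$. With $m=4$, part (a) becomes

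$$\mathcal E(Err^n(h_4))\le\frac{7\sqrt R}{n+1}\Big(\frac{250}{49}\Big(\frac{21}{5}\Big)^{3/4}+\frac{198}{49}\,21^{3/4}\Big)\le\frac{2285}{n+1}.$$

The bound in [8] is $9457/(n+1)$. Both numbers concern the idealized model rather than the actual corpus.

**High-probability bounds.** The improvement carries over to guarantees of the kind proved in [6], by an online-to-batch argument in the style of Littlestone [15].

**Corollary 1 (Voting).** *Let $B/(n+1)$ be any of the bounds in Theorem 2. Let $h^{(t)}$ be the corresponding machine trained on the first $t$ examples, with no further documents in $U$. With probability at least $1-\eta$, the majority vote of $h^{(1)},\dots,h^{(n)}$ has error at most $3.2\,(B+\ln(1/\eta))/n$.*

*Proof.* Draw one more example, and let $I_t$ indicate that $h^{(t)}$ errs on example $t+1$. Adding a document to $U$ or a constraint to (4) cannot decrease the optimal value. With (7), this gives

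$$\Phi_{t+1}\ge\Phi_t+\frac{I_t}{\rho(2m-1)R^2}.$$

Lemma 2 now implies $\sum_{t\le n}I_t\le B$.

Given the first $t$ examples, $e^{-I_t}$ has mean $1-(1-1/e)Err(h^{(t)})$. Therefore $\exp\big(\sum_{t\le n}[(1-1/e)Err(h^{(t)})-I_t]\big)$ has mean at most 1. By Markov's inequality, $(1-1/e)\sum_tErr(h^{(t)})\le B+\ln(1/\eta)$ with probability at least $1-\eta$. The error of the vote is at most twice the average error of the voters. □

**Fixed weighting schemes.** A single order competes with all term weightings at once, including those designed with knowledge of $P$.

**Corollary 2 (Comparison with the Best Weighting).** *Let the term frequencies be integers and $R\ge1$. Suppose that after multiplying each coordinate $j$ by $\sqrt{\lambda_j}\ge0$, the support of $P$ has radius $R_\lambda$ and margin $\delta_\lambda$ for hyperplanes of the type used. For $m=1+\ln R^2$,*

$$\mathcal E(Err^n(h_m))\le\frac{e\rho\,(1+2\ln R^2)}{n+1}\,\frac{R_\lambda^2}{\delta_\lambda^2}.$$

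*Proof.* Rescale $\lambda$ so that $R_\lambda=1$. Then $\lambda_j\le1$ for every word that can occur. The weights $\theta_j=R^2\lambda_j$ satisfy (5), and $\theta_j^\beta\ge R^{2\beta}\lambda_j$. Some hyperplane satisfies (4) with $\sum_jw_j^2/\lambda_j\le1/\delta_\lambda^2$. Thus $R^2\Phi_{n+1}\le R^{2/m}/\delta_\lambda^2\le e/\delta_\lambda^2$, and Theorem 1 applies. □

## 6. LOWER BOUNDS: WHICH TASKS ARE DIFFICULT

The lower bounds hold separately for each regular choice of the parameters. All documents constructed below meet the prescribed counts and term frequencies exactly.

Fix a *profile* of integer term frequencies $TF_1\ge\dots\ge TF_d\ge1$ with $\sum_rTF_r=l$ and $\sum_rTF_r^2=R^2$. Let $d_1$ be the number of entries equal to 1. Fix a TCat-concept with integer counts and $\sum_ip_i=\sum_in_i=l$. Call set $s$ the *background* and the other sets the *foreground*, and put $Q=\sum_{i<s}q_i$. Since both classes have the same length, some foreground set has $\Delta_i>0$.

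**Definition 2 (Regular Concepts).** *The concept and profile are regular if*

1. *each foreground set has $f_i\ge2q_i$, and either $\Delta_i=0$ or $q_i\ln(q_i/\Delta_i)\le2\Delta_i^2$;*
2. *$d_1\ge3Q$;*
3. *$f_s\ge3dR^2\sum_{i<s}f_i$.*

The condition on $\Delta_i$ holds, for example, whenever $\Delta_i\ge q_i/2$ or $\Delta_i^2\ge q_i\ln q_i$.

Let $\mathcal P$ be the class of distributions that obey the concept for some division of the vocabulary, and whose documents have the given profile and repeat no foreground word. For this class, $K$ is computed with $R_i^2=q_i$ for $i<s$ and $R_s=R$. Put

$$\kappa=\frac{\ln(1+d_1/Q)}{\ln(1+R^2/Q)}\le1 .$$

### 6.1 Difficulty for Every Learner

The plan is to find on the order of $\kappa K$ documents that can be labeled arbitrarily. The main obstacle is that every labeling must produce the exact counts $p_i$ and $n_i$. The first lemma provides for this.

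**Lemma 3 (Exact Sums).** *There is an absolute constant $c_1>0$ with the following property. Let $1\le\Delta\le q$ be integers with $q\ln(q/\Delta)\le2\Delta^2$. Then for some $D$ there is a list $X_1,\dots,X_F\in\{-1,0,1\}^D$ with*

$$F\le q,\qquad D/F\ge c_1\,q/\Delta^2,$$

*such that every vector in $\{0,\Delta\}^D$ is the sum of a sublist. Moreover, $F=\Delta$ if $D=1$.*

*Proof.* The first claim is that in each dimension $k$ there are $16k$ sign vectors whose combinations with coefficients in $[-1,1]$ cover $[-\sqrt k,\sqrt k]^k$.

Draw $Y_1,\dots,Y_{16k}$ independently and uniformly from $\{-1,1\}^k$. For a unit vector $\vec u$, the variable $\vec u\cdot Y_j$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathcal E|\vec u\cdot Y_j|\ge1/\sqrt3$. Symmetrization and contraction [18, Lemmas 26.2 and 26.9], with independent signs $\epsilon_j$, give

$$\mathcal E\sup_{\|\vec u\|=1}\sum_j\big(\mathcal E|\vec u\cdot Y_j|-|\vec u\cdot Y_j|\big)\le2\,\mathcal E\Big\|\sum_j\epsilon_jY_j\Big\|\le8k .$$

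So for some outcome, $\sum_j|\vec u\cdot Y_j|\ge(16/\sqrt3-8)k\ge k$ for all unit vectors $\vec u$. The left side is the support function of the convex set of combinations. That set therefore contains the ball of radius $k$, and with it the cube.

Next, use the following rounding theorem, which combines Spencer [19] with Lovász, Spencer and Vesztergombi [16]. There is an absolute integer $C_0$ such that, for every matrix $A$ with $k$ rows and entries in $[-1,1]$ and every vector $\vec v$ with entries in $[0,1]$, some 0/1 vector $\vec z$ has $\|A(\vec v-\vec z)\|_\infty\le C_0\sqrt k$.

Let the list $\Lambda(k,\mu)$ contain $\mu$ copies of each $Y_j$ and of each $-Y_j$. It has $32k\mu$ members. By the two facts above, every point of $[-\mu\sqrt k,\mu\sqrt k]^k$ is within $C_0\sqrt k$ of a sublist sum in the maximum norm.

Let $D\ge4$ be a power of 4. Join the following lists:

- $\Lambda(D,\lceil\Delta/\sqrt D\rceil)$;
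- for each power of four $k$ with $4\le k<D$, a copy of $\Lambda(k,2C_0)$ on each of $D/k$ disjoint blocks of coordinates;
- $2C_0$ copies of each standard basis vector and of its negative.

Given a target in $\{0,\Delta\}^D$, subtract sublist sums in order of decreasing $k$. The first list leaves a residual of at most $C_0\sqrt D$. At level $k$ the residual is at most $C_0\sqrt{4k}=2C_0\sqrt k$, and is reduced to $C_0\sqrt k$. The final residual is an integer vector with entries of size at most $2C_0$, which the basis vectors remove. The total length satisfies $F\le C_1(\Delta\sqrt D+D\ln D)$ for an absolute constant $C_1$.

Choose $\varepsilon\in(0,1]$ with $C_1(\varepsilon+4\varepsilon^2)\le1$. If $\varepsilon q/\Delta\ge2$, let $\sqrt D$ be the largest power of two not exceeding $\varepsilon q/\Delta$. Then $\Delta\sqrt D\le\varepsilon q$ and

$$D\ln D\le2\varepsilon^2(q/\Delta)^2\ln(q/\Delta)\le4\varepsilon^2q .$$

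Hence $F\le q$ and $D/F\ge\varepsilon^2q/(4\Delta^2)$.

If $\varepsilon q/\Delta<2$, take instead $D=1$ and $\Delta$ copies of the number 1. Then $D/F=1/\Delta\ge\varepsilon q/(2\Delta^2)$. In both cases $c_1=\varepsilon^2/4$ works. □

**Lemma 4 (Shattered Documents).** *For a regular concept there are $M\ge\max\{2,\,c_1\kappa K/12\}$ documents with the given profile and the following property. For each labeling there is a division of the vocabulary under which they obey the concept and repeat no foreground word.*

*Proof.* By Jensen's inequality and (2),

$$\sum_{i<s}\frac{q_i}{Q}e^{\kappa K\gamma_i}\le\Big(\sum_{i<s}\frac{q_i}{Q}e^{K\gamma_i}\Big)^{\kappa}\le\Big(1+\frac{R^2}Q\Big)^\kappa=1+\frac{d_1}Q .$$

Put $L_i=1+\lfloor\kappa K\gamma_i/3\rfloor$. Since $e^{x/3}-1\le(e^x-1)/3$, it follows that $\sum_{i<s}q_i(2^{L_i-1}-1)\le d_1/3$. Hence

$$\sum_{i<s}q_i\big(1+2^{L_i-1}\big)\le2Q+d_1/3\le d_1.\tag{10}$$

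Each foreground set is treated separately, on its own supply of words. If $\Delta_i=0$, fix the $f_i$ words of the set and put the same $q_i$ of them into every document. Otherwise drop the index $i$ and take the list from Lemma 3.

A *block* consists of $LD$ documents $(\nu,r)$, with $1\le\nu\le L$ and $1\le r\le D$, and of $F2^L$ words $(j,\vec z)$, with $1\le j\le F$ and $\vec z\in\{0,1\}^L$. Document $(\nu,r)$ contains the word $(j,\vec z)$ once if

$$(X_{jr}=1\text{ and }z_\nu=1)\quad\text{or}\quad(X_{jr}=-1\text{ and }z_\nu=0),$$

and does not contain it otherwise. Let $o_r$ be the number of $j$ with $X_{jr}=-1$.

Given arbitrary bits $\chi_{\nu r}$, choose for each $\nu$ a sublist $J_\nu$ with sum $(\Delta\chi_{\nu r})_{r\le D}$. For each $j$, *select* the one word $(j,\vec z)$ that has $z_\nu=1$ exactly when $j\in J_\nu$. The number of selected words in document $(\nu,r)$ is

$$o_r+\sum_{j\in J_\nu}X_{jr}=o_r+\Delta\chi_{\nu r}.$$

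Only $F$ words are selected, so the case $\chi_{\nu r}=1$ shows that $o_r+\Delta\le F\le q$.

Keep a stock of $q-\Delta$ filler words, which are shared by all blocks and always selected. Add $q-\Delta-o_r$ of them to document $(\nu,r)$. Its count of selected words is now $q-\Delta$ or $q$, according to $\chi_{\nu r}$. These are the two counts prescribed by the concept, and the document itself does not depend on the bits.

Use $\lfloor(f-q+\Delta)/F\rfloor$ blocks with disjoint words. This number is at least $f/(4F)$, because $f\ge2q\ge2F$. At most $f$ words are selected. They form the foreground set, completed to size $f$ by words that occur in no document.

The number of documents served is at least

$$\frac{fLD}{4F}\ge\frac{c_1L}{4\gamma}\ge\frac{c_1\kappa K}{12}.$$

It is also at least 2, since for $D=1$ there are at least $\lfloor(q+\Delta)/\Delta\rfloor\ge2$ blocks. Each document receives at most $q+F2^{L-1}\le q(1+2^{L-1})$ words.

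Let $M$ be the smallest number of documents served by a foreground set with $\Delta_i>0$. Keep $M$ documents from each construction, and join the parts with equal index. By (10), each resulting document has at most $d_1$ words, all of frequency 1. Fill the remaining entries of its profile from $d$ additional words.

Since $2^{L_i}\le2d_1$, the construction uses at most $d+(1+2d_1)\sum_{i<s}f_i$ words. These are available by condition 3. All words outside the foreground sets form the background. Its count in each document is correct because the total is $l$. □

**Theorem 3 (Lower Bound for Every Learner).** *There is an absolute constant $c_2>0$ such that, for every regular concept, every $n\ge1$ and every learning algorithm $h$, some $P\in\mathcal P$ has*

$$\mathcal E(Err^n(h))\ge c_2\min\Big\{1,\frac{\kappa K}{n+1}\Big\}.$$

*This holds even if the learner knows all parameters and the distribution of the unlabeled documents.*

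*Proof.* The argument from shattering is standard [4]. Give probability $1/(n+1)$ to each of $M'=\min\{M-1,n\}$ documents from Lemma 4, and the remaining probability to one further document. Choose the labeling uniformly at random. Every resulting distribution lies in $\mathcal P$.

Each of the $M'$ documents is absent from the training sample with probability $(1-\frac1{n+1})^n\ge1/e$. It is then misclassified with probability at least $1/2$. The average error is thus at least

$$\frac{M'}{2e(n+1)}\ge\frac1{4e}\min\Big\{1,\frac M{n+1}\Big\},$$

and some labeling does no better than the average. □

For binary documents, $\kappa=1$ and no word is ever repeated. Theorems 2 and 3 then determine the minimax error of every regular concept up to absolute constants. For a rounded Zipf profile with $\phi>1/2$, the number $d_1$ has order $d$ and $R^2$ has order $d^{2\phi}$. So $\kappa$ tends to $1/(2\phi)$ as the documents grow with $Q$ fixed, and the two bounds on $\mathcal P$ differ by a factor depending only on $\phi$.

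### 6.2 Difficulty for the Ordinary SVM

Put $G=a-2b+c=\sum_i\Delta_i^2/f_i$ and $H=R^2/G$. Theorem 2 with $m=1$ bounds the error of the ordinary biased SVM by $8H/(n+1)$. The next theorem shows that this order is attained.

**Theorem 4 (Lower Bound without Term Weights).** *Let the concept be regular, with $TF_1^2\le R^2/3$, $H\ge3000$ and $n\ge3000$. There is a $P\in\mathcal P$ on which the ordinary hard-margin SVM, biased or unbiased, has*

$$\mathcal E(Err^n(h_1))\ge\frac1{6000}\min\Big\{1,\frac H{n+1}\Big\}.$$

*Proof.* Let $\varepsilon=1/3000$. An example is positive with probability $\pi=\varepsilon\min\{1,H/(n+1)\}$.

Reserve $Q$ entries of the profile that equal 1. Since $Q\le R^2/3$, the squares of the other entries sum to at least $2R^2/3$. Pick some of these greedily until their squares sum to a value in $[R^2/6,R^2/2]$. Given its class, a document has three independent parts.

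- The *common part* $\vec u_0$ places the picked entries on fixed background words.
- The *foreground part* uses reserved entries. From each set with $\Delta_i>0$, it independently takes a uniformly random subset of the prescribed size. From each other foreground set it takes a fixed subset.
- The *private part* places all remaining entries on one of $T=\lceil H\rceil$ fixed lists of background words, chosen uniformly. Each class has its own $T$ lists. All lists are disjoint from each other and from the common part.

Every private part has squared length between $R^2/6$ and $R^2$. The construction needs at most $(2T+1)d$ background words. Condition 3 provides them, because $H\le R^2\sum_{i<s}f_i$. Thus $P\in\mathcal P$.

Condition 1 implies $q_i\le3\Delta_i^2$ for foreground sets with $\Delta_i>0$, as one sees by distinguishing whether $q_i/\Delta_i\ge e$. The indicator vector of a uniform $p$-subset of $f$ words has covariance eigenvalues at most $\frac pf\cdot\frac{f-p}{f-1}\le\frac pf$. For the foreground sets this is at most $3G$.

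The private part has covariance eigenvalues at most $R^2/T\le G$, and its mean has squared length at most $G$. So each class has covariance eigenvalues at most $3G$, and the squared distance between the class means is at most $3G$. For independent documents $\vec x^+$ and $\vec x^-$ from the two classes and any fixed $\vec w$, it follows that

$$\mathcal E\big((\vec w\cdot(\vec x^+-\vec x^-))^2\big)\le9G\|\vec w\|^2.\tag{11}$$

Consider a sample with $n_+$ positive examples. The vector $-\vec u_0/\|\vec u_0\|^2+2\sum_{\vec u}\vec u/\|\vec u\|^2$, with the sum over their distinct private parts, satisfies (4) with $w_0=0$. The SVM solution therefore has $R^2\|\vec w\|^2\le6+24n_+$.

For samples of size $n$, this gives $\mathcal E(G\|\vec w\|^2)\le(6+24\pi n)/H\le30\varepsilon$. For samples of size $n+1$, together with Theorem 1, it gives

$$\mathcal E\big(\max\{0,1-y\,g(\vec x)\}\big)\le2\Big(\frac6{n+1}+24\pi\Big)\le60\varepsilon .$$

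Now draw $\vec x^+$ and $\vec x^-$ independently of the sample. The negative class has probability at least $1/2$, so the last bound gives $\Pr(g(\vec x^-)\ge-\frac12)\le240\varepsilon$. By (11) and Markov's inequality, $\Pr(g(\vec x^+)-g(\vec x^-)\ge\frac12)\le1080\varepsilon$. Therefore $\Pr(g(\vec x^+)\ge0)\le1320\varepsilon<\frac12$, and the expected error is at least $\pi/2$. □

**Corollary 3 (Separation under Zipf's Law).** *Let the profile consist of the positive values $TF_r=\lfloor Z/(r+5)^{1.3}\rfloor$, with $Z$ sufficiently large. Consider*

$$TCat([1:0:f],\,[0:1:f],\,[l-1:l-1:f_3]),\qquad f\ge2,\quad f_3\ge6dR^2f .$$

*For $n\ge3000$, the worst-case expected error of the ordinary SVM has order $\min\{1,fl^2/n\}$. That of the machine in Theorem 2(c) has order $\min\{1,f\ln l/n\}$, which is optimal among all learners.*

*Proof.* As $Z\to\infty$, both $l$ and $R$ have order $Z$, and $d_1$ has order $Z^{1/1.3}$. Also $R^2/TF_1^2\to\sum_{r\ge6}(6/r)^{2.6}>3.75$. So the concept is eventually regular, $TF_1^2\le R^2/3$, and $\kappa\to1/2.6$. No foreground word can be repeated, since $q_1=q_2=1$.

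Here $H=fR^2/2$ and $K=f\ln(1+R^2/2)$, while (1) equals $2\rho fR^2/(n+1)$. Apply Theorems 2, 3 and 4. □

## 7. LIMITATIONS AND OPEN QUESTIONS

First, the analysis concerns noise-free concepts, as does (1). A soft-margin version is not treated here.

Second, the proof of Theorem 1 needs the test document to take part in (5). It gives no guarantee for a hyperplane whose term weights are computed from the training documents alone. The order in Theorem 2(c) also depends on the parameters of the concept. Corollary 2 uses an order that depends only on $R$.

Finally, Theorem 2 covers all TCat-concepts, but optimality is proved only for regular ones. Their background vocabulary is larger than in the fitted models of [8]. If foreground words may be repeated, one can use $R_i=q_i$. By (2), this increases $K$ by a factor of at most $\max_{i<s}q_i$, and a corresponding gap between the bounds remains.

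## 8. RELATED WORK

The TCat model and the three-step argument are due to Joachims [8]. Bounding leave-one-out errors by Lagrange multipliers goes back to Vapnik [20] and to Jaakkola and Haussler [7]. Hanneke and Kontorovich [6] give the sharp high-probability bound for the ordinary SVM, and Larsen and Schalburg [13] give the tight uniform bound for large-margin halfspaces. By Corollary 3, no bound valid for the ordinary hard-margin SVM can match Theorem 2.

Choosing feature weights or kernels by a radius-margin criterion is an established idea [2, 3, 5]. Optimization Problem 1 with $\beta=1$ would be such a criterion. The exponent $\beta<1$ is borrowed from $\ell_p$-norm multiple kernel learning [12]. There the weights obey one norm constraint, and the bounds depend on the number of kernels [11]. Here each document supplies its own constraint, and Theorem 1 does not involve the number of words.

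Logarithmic dependence on irrelevant features is known from Winnow [14], also for unbounded vocabularies [1], and Zhang [21] studies large-margin versions of Winnow. Separations from additive learners appear in [10]. The concept in Corollary 3 is a disjunction, so its logarithmic rate alone is of this known type. Sabato et al. [17] prove upper and lower bounds for nonnegative linear classifiers in terms of their $\ell_1$-norm and threshold. The present paper adds the quantity $K$, which combines any number of word sets, and matches it with a lower bound for exact counts.

The indexing of words by bit strings in Lemma 4 extends Littlestone's shattering construction for disjunctions [14]. The covering claim in Lemma 3 is a standard statement of Kashin type [9].

## 9. SUMMARY AND CONCLUSIONS

An SVM that learns its term weights by a convex program has expected error at most $56K/(n+1)$ on every TCat-concept. The underlying bound contains that of Joachims. For fixed informative word sets, it grows only logarithmically with the length of the documents.

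For regular concepts, $K$ is also the number of examples that every learner needs, up to constants and the factor $\kappa$. The radius-margin ratio, which is the linearization of $K$, describes what the ordinary SVM needs. For these concepts this answers the question about lower bounds raised in [8], and it determines how much term weighting can gain.
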